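# UNIVERSALITY OF RELAXATION FOR FUNCTIONALS WITH POINTWISE NONLOCALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the functionals

$$I_\alpha(v):=\int_{\mathbb T^5} f\big(z,v(z),v(Az),v(Bz),v(T_\alpha z)\big)\,dz,\qquad v\colon\mathbb T^5\to[-1,1]^k,$$

where $A$ and $B$ are two fixed automorphisms of the torus and $T_\alpha$ shifts the first coordinate by $\alpha$. For a suitable $k$ we construct a single Lipschitz integrand $f$ with the following property. Let $F$ be any weakly lower semicontinuous functional of $u\colon\mathbb T\to[-1,1]$ which is $1$-Lipschitz in $L^1$ and bounded by $1$ in modulus. Then, for some $\alpha$, the weak relaxation of $I_\alpha$ at $(u(z_1),0,\dots,0)$ equals $F(u)$ for all $u$. An approximate version holds for scalar unknowns and measurable deviations. We also identify the relaxed values at zero for rational piecewise polynomial integrands and a computable irrational shift. Finally, for polynomial integrands and two fixed automorphisms, no algorithm decides whether relaxation coincides with convexification (on $\mathbb T^5$), or whether the functional is weakly lower semicontinuous (on $\mathbb T^6$).

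*Mathematics Subject Classification.* 49J45; 03D35, 37A15, 68Q17.

## 1. Introduction

Let $\Omega$ and $\Theta$ be standard probability spaces, the second one nonatomic. Let $g_1,\dots,g_l\colon\Omega\to\Theta$ be measurable maps under which preimages of null sets are null. We are concerned with functionals

$$I(v):=\int_\Omega f\big(z,v(g_1(z)),\dots,v(g_l(z))\big)\,dz \tag{1}$$

of $v\in L^p(\Theta,\mathbb R^k)$. They occur in optimal control with delayed or shifted arguments [15, 17]. We denote by $sc^-I$ the lower semicontinuous envelope of $I$ in the weak topology, and by $I^{**}$ its convex lower semicontinuous envelope.

In the absence of deviations the two envelopes agree (see [6]). Stepanov [17] proved that they agree whenever the deviations are *unifiable*. This means that $\gamma\circ g_1=\dots=\gamma\circ g_l$ a.e. for some measurable $\gamma\colon\Theta\to\mathbb R$ with negligible level sets. For nonunifiable deviations he exhibited weakly lower semicontinuous nonconvex functionals, with integrands taking the values $0$ and $+\infty$. This leaves open what property takes the place of convexity, and how the relaxation can be found. For double integrals, which are a special case of (1), the relaxation can be described by Young measures [3], although it need not be a double integral [13].

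This paper shows that in general nothing takes the place of convexity, even for Lipschitz integrands and affine deviations. Let $\mathbb T:=\mathbb R/\mathbb Z$, $\Omega=\Theta:=\mathbb T^5$, and

$$Az:=(z_2,\dots,z_5,z_1),\quad Bz:=(z_1+z_2,z_2,\dots,z_5),\quad T_\alpha z:=(z_1+\alpha,z_2,\dots,z_5).$$

On measurable functions $v\colon\mathbb T^5\to[-1,1]^k$ consider

$$I_\alpha(v):=\int_{\mathbb T^5} f\big(z,v(z),v(Az),v(Bz),v(T_\alpha z)\big)\,dz. \tag{2}$$

On this set of functions the weak topologies of all $L^p$, $1\le p<\infty$, coincide, and the set is compact and metrizable. Write $v=(u,w)$, where $u$ is the first component. Let $\mathcal U$ be the set of measurable $u\colon\mathbb T\to[-1,1]$, regarded also as functions of $z_1$ on $\mathbb T^5$.

We prove that the functionals $u\mapsto sc^-I_\alpha(u,0)$ on $\mathcal U$ produced by Lipschitz integrands are exactly those which are weakly lower semicontinuous and Lipschitz in $L^1$. Up to a constant factor, *one* integrand produces all of them, and only the shift $\alpha$ has to be varied (Theorem 1 and Corollary 1). With measurable deviations, the auxiliary components $w$ can be dispensed with at the price of an arbitrarily small uniform error (Theorem 2).

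Nor is there a general procedure for finding the relaxation. For a computable irrational $\alpha$ and rational piecewise polynomial integrands, the numbers $sc^-I_\alpha(0)$ are exactly the lower limits of bounded computable sequences (Theorem 3). For polynomial integrands and the deviations $A$, $B$ alone, the equality $sc^-I=I^{**}$ is undecidable. After a passive sixth variable is added, the deviations become unifiable, and weak lower semicontinuity is undecidable (Theorem 4).

The proofs rest on Proposition 1. It says that any computably enumerable relation between the frequencies of several characters of the circle is enforced by finitely many functional equations, with an error bound independent of the frequencies. Its main ingredient is a stable test for the multiplication of frequencies, which we have not found in the literature.

Several ideas are borrowed. The scheme is that of probabilistically checkable proofs [1], and of proofs of proximity in particular [4]. We use the linearity test of [5] with the Fourier analysis of [2], the Davis–Putnam–Robinson–Matiyasevich theorem [14], and the expansion inequality of Margulis and Gabber–Galil [9]. Quadratic Diophantine equations were encoded by topological obstructions in [7], and a real parameter serves as an infinite memory in [16]. Results of a similar form in other settings are the description of the limits of elastic energies in [8] and that of the entropies of shifts of finite type in [11]. Exact inequalities between graph densities are undecidable [10], but there the optimum can be approximated. Here undecidability persists with a fixed gap, as it does for quantum games [12]; that result is not used.

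The number $k$ in our construction is large, and we make no claim about smooth deviations in lower dimensions.

## 2. Testable sets and Diophantine conditions

Write $e(x):=\exp(2\pi ix)$ and $e_n(x):=e(nx)$, and let $\{x\}$ be the fractional part of $x$. We shall often use that

$$\|e_n-e_m\|_1=4/\pi>1\qquad\text{for integers } n\ne m. \tag{3}$$

**Definition 1.** *A* system *is a finite list of equations for finitely many unknown measurable functions $V_i\colon\mathbb T^{r_i}\to\mathbb C$ of modulus one, where $r_i\le3$. Each equation involves at most five independent variables in $\mathbb T$. It equates to zero a polynomial with rational coefficients in the real and imaginary parts of*

- *the functions $e(x)$, where $x$ is one of the variables, and*
- *finitely many* terms *$V_i(L_1,\dots,L_{r_i})$.*

*Here each $L_j$ is a variable, a sum of two variables, or a variable plus $\alpha$, and no variable occurs twice in one term. The* defect *$D(V)$ of a tuple $V=(V_i)$ is the sum of the $L^1$ norms of these polynomials.*

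A complex equation counts as two real ones. Below, $C$ denotes constants which may depend on the system, but not on $\alpha$ or on the tuple $V$. Every term is the composition of an unknown with a measure preserving map. Hence changing the unknowns by $\delta$ in $L^1$ changes each equation by at most $C\delta$ in $L^1$.

**Definition 2.** *A set $R\subset\mathbb Z^r$ is* testable *if there is a system with distinguished unknowns $U_1,\dots,U_r$ of one variable such that*

(a) *for every $n\in R$ the system has a solution with $U_i=e_{n_i}$, $i=1,\dots,r$;*

(b) *for every tuple $V$ there is $n\in R$ with $\sum_{i\le r}\|U_i-e_{n_i}\|_1\le CD(V)$.*

*We also require that $\alpha$ does not occur, that each unknown has at most two variables, and that each equation has at most three.*

The first lemma is the classical linearity test [5, 2]. It shows that $\mathbb Z$ is testable.

**Lemma 1.** *Let $|U|=1$ and $\delta:=\iint|U(x+y)-U(x)U(y)|\,dx\,dy$. If $n$ maximizes $|\hat U(n)|$, then $\|U-e_n\|_1\le4\delta$.*

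PROOF: We may assume $\delta\le1/2$. The number

$$\iint U(x)U(y)\overline{U(x+y)}\,dx\,dy=\sum_m|\hat U(m)|^2\hat U(m)$$

is within $\delta$ of $1$, and $\sum_m|\hat U(m)|^2=1$. Hence $|\hat U(n)|\ge1/2$. It remains to take $L^1$ norms in the identity

$$\int\big(U(x+y)-U(x)U(y)\big)e(-ny)\,dy=\hat U(n)\big(e(nx)-U(x)\big).\qquad\square$$

For a real function $\ell$ on $\mathbb T$ put $\partial\ell(y,y'):=\ell(y)+\ell(y')-\ell(y+y')$. The circle has no nonzero measurable homomorphism to $\mathbb R$. We need a stable form of this fact which assumes no bound on $\ell$.

**Lemma 2.** *Let $\ell\colon\mathbb T\to\mathbb R$ be measurable and $a\ge0$. If $|\partial\ell|\le a$ outside a set of measure at most $10^{-4}$, then $|\ell|\le4a$ on a set of measure at least $3/4$.*

PROOF: Put $\varepsilon:=10^{-4}$. The random variables $X:=\ell(y)$, $Y:=\ell(y')$, $Z:=\ell(y+y')$ on $\mathbb T^2$ are identically distributed and pairwise independent. Let $\rho\ge0$ be the least number with $\mathbb P(|X|>\rho)\le1/4$. Then $\mathbb P(|X|\ge\rho)\ge1/4$.

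Set $M:=2\rho+a$. If $|Z|>M$ and $|X+Y-Z|\le a$, then $|X|>\rho$ or $|Y|>\rho$. By pairwise independence,

$$\mathbb P(|Z|>M)\le\varepsilon+\tfrac12\,\mathbb P(|Z|>M),$$

so that $\mathbb P(|Z|>M)\le2\varepsilon$.

Let $X',Y',Z'$ be the truncations of $X,Y,Z$ at the levels $\pm M$. Then $|X'+Y'-Z'|$ is at most $3M$ everywhere, and at most $a$ outside a set of measure $7\varepsilon$. Therefore

$$\rho^2/4\le\mathbb EX'^2\le3\operatorname{Var}X'+(\mathbb EX')^2=\mathbb E(X'+Y'-Z')^2\le a^2+63\varepsilon M^2.$$

This gives $\rho/2\le a+0.08\,(2\rho+a)$, whence $\rho\le4a$. □

By a *bit* in a system we mean the real part $\kappa$ of a new unknown, subject to the equation $\kappa^2=\kappa$. Rounding $\kappa$ to the nearer of $0$ and $1$ changes it by at most $2|\kappa^2-\kappa|$. For a bit $\kappa$ we write $U^\kappa$ for the polynomial $1+\kappa(U-1)$.

The carry in the addition of fractional parts is

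$$\chi(y,y'):=\{y\}+\{y'\}-\{y+y'\}\in\{0,1\}.$$

Let $U$ be an unknown of one variable, or the fixed function $e$. A *carry bit of* $U$ is a bit $\kappa(y,y')$ subject to the further equation

$$(1-2\kappa(y,y'))\operatorname{Im}\big(U(y)+U(y')-U(y+y')\big)=2+2\operatorname{Re}S(y,y'), \tag{4}$$

where $S$ is another new unknown.

**Lemma 3.** *Let $b$ be a nonzero integer. For $U=e_b$ the equations of a carry bit have a solution with $\kappa=\chi(by,by')$. Conversely, suppose that $\|U-e_b\|_1\le\delta$ and that these equations have defect at most $\delta$. Then the rounded bit equals $\chi(by,by')$ outside a set whose measure tends to zero with $\delta$, uniformly in $b$.*

PROOF: The function

$$\Delta(y,y'):=\operatorname{Im}\big(e(y)+e(y')-e(y+y')\big)=4\sin\pi y\,\sin\pi y'\,\sin\pi(y+y')$$

is nonzero a.e. and satisfies $(1-2\chi)\Delta=|\Delta|\le3$. The right-hand side of (4) can take any value in $[0,4]$, which proves the first claim.

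For the second claim let $\tilde\kappa$ be the rounded bit. The right-hand side of (4) is nonnegative, so the negative part of $(1-2\tilde\kappa)\Delta(by,by')$ has integral at most $C\delta$. This negative part equals $|\Delta(by,by')|$ wherever $\tilde\kappa\ne\chi(by,by')$. Multiplication by $b$ preserves the measure of $\mathbb T^2$. Hence the exceptional set has measure at most $|\{|\Delta|\le\sqrt\delta\}|+C\sqrt\delta$. □

**Proposition 1.** *Every nonempty computably enumerable set $R\subset\mathbb Z^r$ is testable.*

PROOF:
Step 1. By the Davis–Putnam–Robinson–Matiyasevich theorem [14], $R$ is the projection to the first $r$ coordinates of the set of integer zeros of a polynomial with integer coefficients. Introduce a variable for each intermediate result in the evaluation of that polynomial. Then $R$ is the projection of the set of integer solutions of finitely many relations

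$$n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l.$$

The relation $ab=c$ is equivalent to $a(2b+1)=2c+a$. So we may assume that the relations of the first two kinds force the second factor of every product to be odd.

To each $n_i$ assign an unknown $U_i$ with the equation $U_i(x+y)=U_i(x)U_i(y)$. Express the relations of the first two kinds by $U_i(x)=e(x)$ and $U_i(x)U_j(x)=U_l(x)$. For each relation $n_in_j=n_l$ introduce a carry bit $\kappa$ of $U_j$, a carry bit $\kappa'$ of $e$, and an unknown $P$, with the equations

$$\begin{aligned}
P(x+x',y)&=P(x,y)P(x',y),\\
P(x,y)P(x,y')\,U_i(x)^{\kappa(y,y')}&=P(x,y+y')\,U_l(x)^{\kappa'(y,y')}.
\end{aligned} \tag{5}$$

Step 2. For integers $a,b,c$ put

$$h_0(y):=c\{y\}-a\{by\}=(c-ab)\{y\}+a\lfloor b\{y\}\rfloor. \tag{6}$$

Then $\partial h_0(y,y')=c\chi(y,y')-a\chi(by,by')$.

Given an integer solution of the relations, take $U_i=e_{n_i}$ and the true carries. For a product relation let $(a,b,c):=(n_i,n_j,n_l)$. Since $c=ab$, the function $h_0$ is integer valued. Thus $P(x,y):=e(h_0(y)x)$ is well defined on $\mathbb T^2$, and it solves (5). This proves (a).

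Step 3. Let $\delta:=D(V)$. Since $R\ne\emptyset$, it suffices to prove (b) for $\delta$ below a fixed threshold. Lemma 1 gives integers $n_i$ with $\|U_i-e_{n_i}\|_1\le4\delta$. For small $\delta$ they satisfy the relations of the first two kinds, by (3).

Consider a product relation and put $(a,b,c):=(n_i,n_j,n_l)$. Then $b$ is odd, hence nonzero. Applying Lemma 1 to $P(\cdot,y)$ for each $y$, we obtain a measurable $h\colon\mathbb T\to\mathbb Z$ with

$$\|P(x,y)-e(h(y)x)\|_1\le4\delta.$$

Substitute these characters and the rounded bits in the second equation of (5), and integrate first in $x$. By (3), $\partial h=c\kappa'-a\kappa$ outside a set of measure $C\delta$. By Lemma 3, $\partial(h-h_0)=0$ outside a set of measure $10^{-4}$, provided $\delta$ is below a threshold independent of $a,b,c$.

Lemma 2 now shows that $h_0=h$ on a set of positive measure. By (6), $(c-ab)\{y\}$ is an integer on that set, which forces $c=ab$. Thus all the relations hold, and $(n_1,\dots,n_r)\in R$. □

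## 3. Relaxation and universality: vectorial case

**Definition 3.** *An integrand $f(z,y)$, $z\in\mathbb T^5$, $y\in\mathbb R^{4k}$, is* elementary *if it has the form $P_0+|P_1|+\dots+|P_m|$, where the $P_i$ are polynomials with rational coefficients in $y$ and in $\cos2\pi z_j$, $\sin2\pi z_j$.*

**Definition 4.** *A functional $F\colon\mathcal U\to\mathbb R$ is* normalized *if $|F|\le1$ and $|F(u)-F(u')|\le\|u-u'\|_1$ for all $u,u'\in\mathcal U$.*

Every functional on $\mathcal U$ which is Lipschitz in $L^1$ becomes normalized after division by a large integer. Our main result is the following.

**Theorem 1.** *There exist $k\in\mathbb N$ and an elementary integrand $f$ with the following property. For every normalized $F$ there is $\alpha\in\mathbb T$ such that the functional (2) satisfies*

$$\inf_wI_\alpha(u,w)=F(u),\qquad sc^-I_\alpha(u,0)=sc^-F(u)\qquad\text{for all }u\in\mathcal U. \tag{7}$$

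*In particular, $sc^-I_\alpha(\cdot,0)=F$ on $\mathcal U$ if $F$ is weakly lower semicontinuous.*

We first show that the deviations $A$, $B$, $T_\alpha$ suffice to express any system. Let $S_1(x,y):=(x+y,y)$ and $S_2(x,y):=(x,x+y)$ be the two shears of $\mathbb T^2$. The inequality of Gabber and Galil [9] is the case $p=2$ of

$$\Big\|h-\int h\Big\|_p\le C\big(\|h\circ S_1-h\|_p+\|h\circ S_2-h\|_p\big),\qquad p=1,2. \tag{8}$$

For indicator functions the case $p=1$ follows from it, because $\|1_E-|E|\|_1=2\|1_E-|E|\|_2^2$. For general $h$ one integrates over the level sets of its real and imaginary parts.

Identify the variables of each equation with coordinates of $\mathbb T^5$. A term $\tau$ evaluated at a tuple $V$ is then a function $\tau[V]$ on $\mathbb T^5$.

**Lemma 4.** *Let finitely many terms be given. There are a finite family $w$ of complex unknowns on $\mathbb T^5$, containing a component $w_\tau$ for each term, and finitely many rational polynomial equations in the real and imaginary parts of $w(z),w(Az),w(Bz),w(T_\alpha z)$, with the following properties. Let $D_0(w)$ be the sum of the $L^1$ norms of these equations.*

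(i) *For each $V$ there is $w$, with components of modulus one, such that $D_0(w)=0$ and $w_\tau=\tau[V]$ for all $\tau$.*

(ii) *For each $w$ with components of modulus at most $2$ there is $V$ such that $\|w_\tau-\tau[V]\|_1\le CD_0(w)$ for all $\tau$.*

*The polynomials and $C$ do not depend on $\alpha$. The map $T_\alpha$ is not used if $\alpha$ does not occur in the terms.*

PROOF: The conjugates of $B$ by powers of $A$, together with their iterated commutators, give all the elementary shears. Hence $A$ and $B$ generate $SL_5(\mathbb Z)$. The conjugates of $T_\alpha$ by powers of $A$ shift the other coordinates. So every term has the form $V_i\circ\pi_i\circ g$, where $\pi_i$ is the projection to the first $r_i$ coordinates and $g$ is a word in $A^{\pm1},B^{\pm1},T_\alpha^{\pm1}$, the same word for all $\alpha$.

Take a finite set $G$ of words which contains these words, contains a word for each elementary shear, and is closed under taking initial segments. Introduce components $w_{i,g}$, $g\in G$. Impose the equations

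$$|w_{i,g}(z)|^2=1,\qquad w_{i,gs}(z)=w_{i,g}(sz),\qquad w_{i,gs^{-1}}(sz)=w_{i,g}(z)$$

for $s\in\{A,B,T_\alpha\}$, whenever the words belong to $G$. Impose also $w_{i,g}=w_{i,\emptyset}$ for each shear $g$ in two coordinates with indices greater than $r_i$. Then $w_{i,g}:=V_i\circ\pi_i\circ g$ proves (i).

For (ii), induction on the length of $g$ gives $\|w_{i,g}-w_{i,\emptyset}\circ g\|_1\le CD_0(w)$. There are at least two coordinates with indices greater than $r_i$. Apply (8) with $p=1$ to each pair of them. It follows that $w_{i,\emptyset}$ is within $CD_0(w)$ of its average $W_i\circ\pi_i$ over all these coordinates. In particular $\||W_i|-1\|_1\le CD_0(w)$. Take $V_i:=W_i/|W_i|$, and $V_i:=1$ where $W_i=0$. □

Next we describe $F$ by countably many rational numbers. Let $\mathcal P\subset\mathcal U$ consist of the continuous piecewise linear functions on $\mathbb T$ with rational nodes and rational values at the nodes. A *table* of $F$ is a sequence $(\psi_q,\gamma_q)_{q\ge1}$ which lists exactly the pairs $(\psi,\gamma)\in\mathcal P\times\mathbb Q$ with $F(\psi)<\gamma$, each of them infinitely often. Put

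$$\varepsilon_q:=(1+9\operatorname{Lip}\psi_q)/q.$$

Since $\mathcal P$ is dense in $\mathcal U$, a table of a normalized $F$ satisfies

$$F(u)=\inf_q\big(\|u-\psi_q\|_1+\gamma_q+4\varepsilon_q\big). \tag{9}$$

**Lemma 5.** *Let $\lambda(q,m)$ and $\mu(q)$ be computable integer valued functions of $q\ge1$ and $m\in\mathbb Z$. There are $k$ and an elementary integrand $f$, depending only on $\lambda$ and $\mu$, with the following property. Suppose that $F$ is normalized, and that $\alpha$ and a table of $F$ satisfy*

$$\begin{gathered}
\big|\cos(2\pi\lambda(q,m)\alpha)-\psi_q(m/q)\big|\le1/q,\\
0\le2\cos(2\pi\mu(q)\alpha)-\min(\gamma_q+\varepsilon_q,1)\le2/q
\end{gathered} \tag{10}$$

*for all $q$ and $m$. Then (7) holds. Moreover, for every real $u\in L^1(\mathbb T^5)$ and every $w$ with values in $[-1,1]^{k-1}$ there is $\tilde u\in\mathcal U$ with*

$$I_\alpha(u,w)\ge\|u-\tilde u\|_1+F(\tilde u). \tag{11}$$

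The idea is that the auxiliary functions select a row $q$ of the table. They certify an address $m(t)$ close to $qt$, and the shift then reads the corresponding entries from $\alpha$.

PROOF:
Step 1. Apply Proposition 1 to the set of quadruples $(q,m,\lambda(q,m),\mu(q))$, and call the distinguished unknowns $U_1,\dots,U_4$. Give every unknown of the resulting system an additional variable $t$, which enters the equations as a parameter. Introduce a bit $\beta(t,t')$ and a carry bit $\kappa(t,t')$ of $e$. Add the equations

$$\begin{aligned}
U_1(t,x)&=U_1(t',x),\\
U_2(t,x)U_2(t',x)\,e(x)^{\beta(t,t')}&=U_2(t+t',x)\,U_1(t,x)^{\kappa(t,t')}.
\end{aligned} \tag{12}$$

The result is a system in the sense of Definition 1. Let $D$ be its defect. With $t=z_1$ and $x=z_2$ put

$$R_i:=\operatorname{Re}\big(U_i(t,x+\alpha)\overline{U_i(t,x)}\big),\qquad J(u,V):=\int_{\mathbb T^5}\big(|u-R_3|+2R_4\big)\,dz+\Lambda D(V).$$

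The integer $\Lambda$ is chosen in Step 3. Note that $R_i=\cos(2\pi n\alpha)$ if $U_i(t,\cdot)=e_n$.

Step 2. Fix $q$ and let $m(t):=\lfloor q\{t\}\rfloor=q\{t\}-\{qt\}$. For each of the $q$ values of $m(t)$ take a solution given by Definition 2(a). Since $\partial m=q\chi(t,t')-\chi(qt,qt')$, the equations (12) hold with $\kappa=\chi(t,t')$ and $\beta=\chi(qt,qt')$. We obtain $V$ with $D(V)=0$, and (10) gives

$$J(u,V)\le\|u-\psi_q\|_1+\varepsilon_q+(\gamma_q+\varepsilon_q+2/q).$$

By (9), $\inf_VJ(u,V)\le F(u)$ for $u\in\mathcal U$.

Step 3. We prove (11) with $J$ in place of $I_\alpha$. Let $\delta:=D(V)$. Assume first that $\delta\le\delta_0$, where $\delta_0>0$ is small and depends only on the system.

Apply Definition 2(b) for each $t$, choosing the first admissible quadruple in a fixed enumeration. This gives measurable functions $q(t)$ and $m(t)$. By (3) and the first equation of (12), $q(t)=q(t')$ outside a set of measure $C\delta$. Hence $q(t)$ equals a constant $q\ge1$ outside a set of measure $C\delta$. Thus $U_1,\dots,U_4$ are within $C\delta$ in $L^1(\mathbb T^2)$ of

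$$e(qx),\qquad e(m(t)x),\qquad e(\lambda(q,m(t))x),\qquad e(\mu(q)x). \tag{13}$$

Round the bits and put $\ell(t):=m(t)-q\{t\}$. By (3) and the second equation of (12),

$$\partial\ell=q(\kappa-\chi)-\beta \tag{14}$$

outside a set of measure $C\delta$. If $\delta_0$ is small, Lemma 3 implies that $|\partial\ell|\le1$ outside a set of measure $10^{-4}$. By Lemma 2, $|\ell|\le4$ on a set of measure at least $3/4$.

For every $t$, the points $t'$ with $|\ell(t')|\le4$ and $|\ell(t+t')|\le4$ therefore form a set of measure at least $1/2$. For all $t$ outside a set of measure $C\delta$, the identity (14) holds at one of these points. For such $t$ we get $\operatorname{dist}(\ell(t),q\mathbb Z)\le9$, that is,

$$\operatorname{dist}\big(m(t)/q-t,\mathbb Z\big)\le9/q.$$

Redefine $m(t):=\lfloor q\{t\}\rfloor$ for the remaining $t$. The last inequality then holds everywhere, and the approximation by (13) persists with a larger $C$.

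Set $\tilde u(t):=\cos(2\pi\lambda(q,m(t))\alpha)$. By (10), $|\tilde u-\psi_q|\le\varepsilon_q$, and so

$$F(\tilde u)\le\min(\gamma_q+\varepsilon_q,1)\le2\cos(2\pi\mu(q)\alpha).$$

Consequently

$$J(u,V)\ge\|u-\tilde u\|_1+F(\tilde u)+(\Lambda-C)\delta.$$

If instead $\delta>\delta_0$, then $J(u,V)\ge\|u\|_1-3+\Lambda\delta_0$, and we take $\tilde u:=0$. Any $\Lambda\ge\max(C,4/\delta_0)$ gives the claim in both cases.

Step 4. Apply Lemma 4 to the terms occurring in $J$, and call the resulting family $w'$. Replace each term $\tau$ in $J$ by $w'_\tau$ and add $\Lambda'D_0(w')$. Before this addition the integrand is Lipschitz in $w'$ on bounded sets, uniformly in $u$. So by Lemma 4 the conclusions of Steps 2 and 3 are preserved if the integer $\Lambda'$ is large.

Finally, substitute $w'=sw''$, where $s$ and the real and imaginary parts of the components of $w''$ range over $[-1,1]$. Put $w:=(s,w'')$. We have obtained a functional (2) with an elementary integrand. It satisfies (11) and $\inf_wI_\alpha(u,w)\le F(u)$ on $\mathcal U$. It also satisfies $I_\alpha(u,\rho w)=I_\alpha(u,w)$ for every measurable $\rho\colon\mathbb T^5\to\{-1,1\}$.

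Let $Eu$ be the average of $u$ over $z_2,\dots,z_5$. For $|u|\le1$, the inequality (11) gives

$$I_\alpha(u,w)\ge\|Eu-\tilde u\|_1+F(\tilde u)\ge F(Eu). \tag{15}$$

This proves the first equality in (7). Since $E$ is weakly continuous, it also gives $sc^-I_\alpha(u,0)\ge sc^-F(u)$ on $\mathcal U$.

For the opposite inequality let $\rho_\nu$ be the Rademacher functions. Then $(u,\rho_\nu w)\rightharpoonup(u,0)$, so $sc^-I_\alpha(u,0)\le\inf_wI_\alpha(u,w)=F(u)$. The left-hand side is weakly lower semicontinuous in $u$, and hence does not exceed $sc^-F(u)$. □

PROOF OF THEOREM 1: Put $N_j:=2^{j^2}$. For any sequence $c_j\in[-1,1]$ there is $\alpha$ with

$$|\cos(2\pi N_j\alpha)-c_j|\le2\pi4^{-j}\qquad\text{for all }j\ge1.$$

Indeed, start from $\alpha_0:=0$ and choose $\alpha_j\in[\alpha_{j-1},\alpha_{j-1}+1/N_j]$ with $\cos(2\pi N_j\alpha_j)=c_j$. The limit $\alpha$ satisfies $N_j|\alpha-\alpha_j|\le2N_j/N_{j+1}=4^{-j}$.

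Take the integrand of Lemma 5 for

$$\lambda(q,m):=N_{q^2+1+(m\bmod q)},\qquad\mu(q):=N_{q^2+q+1}.$$

The indices attached to different $q$, or to different residues, are distinct. Those attached to $q$ are at least $q+1$.

Given $F$ and a table, prescribe the value $\psi_q(m/q)$ at the index of $\lambda(q,m)$. Prescribe the value $\frac12\big(\min(\gamma_q+\varepsilon_q,1)+1/q\big)$ at the index of $\mu(q)$. Since $2\pi4^{-q-1}\le1/(2q)$, the resulting $\alpha$ satisfies (10). □

Denote by $\tilde I_\alpha$ the functional on $\mathbb T^6$ obtained by adding a passive variable:

$$\tilde I_\alpha(v):=\int_{\mathbb T}I_\alpha(v(\cdot,z_6))\,dz_6. \tag{16}$$

It has the form (1), and its deviations are unifiable by $\gamma(z):=\{z_6\}$. We can now describe the sections of the relaxation on both sides of the dichotomy of [17].

**Corollary 1.** *Let $F\colon\mathcal U\to\mathbb R$.*

(i) *One has $F=sc^-I_\alpha(\cdot,0)$ for some $k$, $\alpha$ and Lipschitz integrand if and only if $F$ is weakly lower semicontinuous and Lipschitz in $L^1$.*

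(ii) *One has $F=sc^-\tilde I_\alpha(\cdot,0)$ for some $k$, $\alpha$ and Lipschitz integrand if and only if $F$ is convex and Lipschitz in $L^1$.*

PROOF: We first check that relaxation preserves the Lipschitz property in $u$. Let $u_\nu\rightharpoonup u$ and let $u'$ be given, all with values in $[-1,1]$. Write $u'=u+\theta(\sigma-u)$ with measurable $\theta\in[0,1]$ and $\sigma\in\{-1,1\}$. The functions $u'_\nu:=u_\nu+\theta(\sigma-u_\nu)$ take values in $[-1,1]$ and converge weakly to $u'$. Moreover,

$$\|u'_\nu-u_\nu\|_1=\int\theta(1-\sigma u_\nu)\to\|u'-u\|_1.$$

Applied to recovery sequences, this proves the necessity in (i). Convexity in (ii) follows from [17, Theorem 3].

The sufficiency in (i) is Theorem 1, with $f$ multiplied by a constant. For (ii) use the same $f$ and $\alpha$, noting that a convex Lipschitz $F$ is weakly lower semicontinuous. Functions independent of $z_6$ give $sc^-\tilde I_\alpha(u,0)\le F(u)$. By (15) and Jensen's inequality, $\tilde I_\alpha(u,w)$ is at least the value of $F$ at the average of $u$ over $z_2,\dots,z_6$. This gives the opposite inequality. □

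**Example 1.** Let $K\subset\mathcal U$ be any nonempty weakly closed set, and put $F:=\operatorname{dist}_{L^1}(\cdot,K)-1$. For the corresponding $\alpha$ we have $\inf I_\alpha=-1$. By (7) and (11), the weak limits of the first components of minimizing sequences form exactly the set $K$. Thus a change of the shift alone turns this set of limits into an arbitrary weakly closed subset of $\mathcal U$.

Note that some deviation has to vary in Theorem 1. For fixed deviations, the relaxations given by continuous integrands form a separable set in the uniform norm. On the other hand, the sets $K=\{0\}\cup\{\rho_\nu:\nu\in S\}$, $S\subset\mathbb N$, give uncountably many functionals at mutual distance at least $1$.

## 4. Relaxation and universality: scalar case

If measurable deviations are allowed, as in [17], the auxiliary components can be hidden in small oscillations of a scalar unknown. Let $\Omega:=\mathbb T^5$ and $\Theta:=\mathbb T$, and fix an isomorphism of measure spaces $\iota\colon\mathbb T^5\to\mathbb T$. For $u\in L^p(\mathbb T)$, $1\le p<\infty$, consider

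$$I'_\alpha(u):=\int_{\mathbb T^5}f'\big(z,u(z_1),u(\iota z),u(\iota Az),u(\iota Bz),u(\iota T_\alpha z)\big)\,dz.$$

**Theorem 2.** *For every $\eta>0$ there is a Lipschitz integrand $f'\colon\mathbb T^5\times\mathbb R^5\to\mathbb R$ with the following property. For every normalized weakly lower semicontinuous $F$ there is $\alpha$, independent of $\eta$, such that*

$$F(u)\le sc^-I'_\alpha(u)\le F(u)+\eta\qquad\text{for all }u\in\mathcal U.$$

PROOF: Take $f$ and $\alpha$ from Theorem 1. The first component enters $f$ only through the summand coming from $|u-R_3|$. For $\theta>0$ choose a Lipschitz $\theta$-periodic map $\Gamma\colon\mathbb R\to[-1,1]^{k-1}$ whose range contains a finite $\theta$-net of the cube. Define $f'$ by the requirement

$$I'_\alpha(u)=I_\alpha(u,\Gamma\circ u\circ\iota).$$

By (11), $I'_\alpha(u)\ge\min_{\tilde u\in\mathcal U}\big(\|u-\tilde u\|_1+F(\tilde u)\big)$. This minimum is weakly lower semicontinuous in $u$, because $\mathcal U$ is weakly compact. It equals $F(u)$ on $\mathcal U$, which proves the lower bound.

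Given $u\in\mathcal U$, take $w$ with $I_\alpha(u,w)\le F(u)+\theta$. There is a measurable $u^-$ with $u-\theta<u^-\le u$ and $|\Gamma\circ u^-\circ\iota-w|\le\theta$. Choose sets $E_\nu$ with $1_{E_\nu}\rightharpoonup(u-u^-)/\theta$, and put $u_\nu:=u^-+\theta1_{E_\nu}$. Then $u_\nu\rightharpoonup u$, $|u_\nu-u|\le\theta$ and $\Gamma\circ u_\nu=\Gamma\circ u^-$. Hence $I'_\alpha(u_\nu)\le F(u)+C\theta$, with $C$ depending only on $f$. It remains to take $\theta:=\eta/C$. □

## 5. Relaxation, convexity and computability

We now fix the deviations and let the integrand vary. Call $F\colon\mathcal U\to\mathbb R$ *upper semicomputable* if the pairs $(\psi,\gamma)\in\mathcal P\times\mathbb Q$ with $F(\psi)<\gamma$ can be enumerated by an algorithm.

**Theorem 3.** *Let $\alpha$ be a computable irrational number, for instance $\sqrt2$. Let $k$ and the elementary integrand in (2) vary.*

(i) *The functionals $u\mapsto\inf_wI_\alpha(u,w)$ on $\mathcal U$ are exactly the upper semicomputable functionals $F$ which are Lipschitz in $L^1$. For each of them the integrand can be chosen so that (7) holds.*

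(ii) *The numbers $sc^-I_\alpha(0)$ are exactly the lower limits of bounded computable sequences of rational numbers.*

Some of the numbers in (ii) are not the limit of any computable sequence of rationals [18]. For the corresponding functionals no numerical scheme converges to the relaxed value, however slowly.

PROOF: (i) The functional $I_\alpha$ is Lipschitz in $L^1$. The number $I_\alpha(\psi,w)$ can be computed to any precision when $\psi\in\mathcal P$ and $w$ is a rational step function on a dyadic grid. Such $w$ are dense, which proves the necessity.

Conversely, we may assume that $F$ is normalized. It has a computable table. The numbers $\cos(2\pi n\alpha)$ are computable and dense in $[-1,1]$. So a search finds integers $\lambda(q,m)$ and $\mu(q)$ satisfying (10) with strict inequalities, and Lemma 5 applies.

(ii) Let $\varphi_i$ list the products of indicators of dyadic cubes with the basis vectors of $\mathbb R^k$, and put $d(v):=\sum_i2^{-i}|\int v\cdot\varphi_i|$. The numbers

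$$m_j:=\inf_v\big(I_\alpha(v)+j\,d(v)\big)$$

increase to $sc^-I_\alpha(0)$. As in (i), their strict rational upper bounds can be enumerated, uniformly in $j$.

Run these enumerations in parallel, keeping only the bounds for $m_j$ which lie in $2^{-j}\mathbb Z$ and below a fixed integer greater than $I_\alpha(0)+1$. Output such a bound whenever it is the best found so far for that $j$. Each $j$ contributes finitely many outputs. They all exceed $m_j$, and the last one is at most $m_j+2^{-j}$. The lower limit of the outputs is therefore $sc^-I_\alpha(0)$.

Conversely, let $c_\nu$ be a bounded computable sequence of rationals. After an increasing rational affine change we may assume $c_\nu\in[0,1]$. With the Rademacher functions $\rho_\nu$ put

$$F(u):=\min\Big(1,\ \inf_\nu\big(c_\nu+\|u-\rho_\nu\|_1\big)\Big).$$

This functional is normalized and upper semicomputable. Since $\rho_\nu\rightharpoonup0$, we have $sc^-F(0)\le\liminf c_\nu$. If $u_j\rightharpoonup0$, then $\liminf_j\|u_j-\rho_\nu\|_1\ge1$ for each fixed $\nu$. Hence $\liminf_jF(u_j)\ge\inf_{\nu\ge\nu_0}c_\nu$ for every $\nu_0$. Thus $sc^-F(0)=\liminf c_\nu$, and (i) concludes the proof. □

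In the last theorem the shift is not needed, the integrand is a polynomial, and the values of $v$ are unrestricted. For $z\in\mathbb T^5$ let $\mathbf e(z)\in\mathbb R^{10}$ consist of the numbers $\cos2\pi z_j$ and $\sin2\pi z_j$.

**Theorem 4.** *Let $W\subset\mathbb N$ be nonempty and computably enumerable. There are $k$, an exponent $p\in(2,\infty)$ and a polynomial $P$ with rational coefficients such that the functionals*

$$I^n(v):=\int_{\mathbb T^5}P\big(\mathbf e(z),\mathbf e(nz),v(z),v(Az),v(Bz)\big)\,dz,\qquad n\in\mathbb N,$$

*are continuous, coercive and weakly lower semicontinuous on $L^p(\mathbb T^5,\mathbb R^k)$. With $\tilde I^n$ defined on $\mathbb T^6$ as in (16), the following alternative holds.*

(i) *If $n\notin W$, then $I^n-\|\cdot\|_2^2$ and $\tilde I^n-\|\cdot\|_2^2$ are convex.*

(ii) *If $n\in W$, then there is a bounded $v$ with $(I^n)^{**}(v)\le I^n(v)-1$ and $sc^-\tilde I^n(v)\le\tilde I^n(v)-1$.*

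PROOF:
Step 1. Take a system testing $W$, and apply Lemma 4 to its terms and to the term $\tau_0:=U_1(z_1)$. Consider three groups of real equations for $w$:

- those of Lemma 4;
- those of the system, with $w_\tau$ in place of each term $\tau$;
- the real and imaginary parts of $w_{\tau_0}-e(nz_1)=0$.

Let $H$ be the sum of their squares. It is a fixed polynomial in $\mathbf e(z)$, $\mathbf e(nz)$ and the real vector $Y:=(w(z),w(Az),w(Bz))$. If $n\in W$, then $H=0$ a.e. for some $w^*$ with components of modulus one.

For an arbitrary measurable $w$ put $\theta(w):=\int\min(H,1)\,dz$. Replace $w$ by zero on the set $\{H>1\}$. This changes $Y$ on a set of measure at most $3\theta(w)$. The new components have modulus at most $2$, and all the equations hold up to $C\sqrt{\theta(w)}$ in $L^1$. By Lemma 4(ii) and Definition 2(b), there is $n'\in W$ with $\|e_n-e_{n'}\|_1\le C\sqrt{\theta(w)}$. By (3), there is $\theta_0>0$, independent of $n$, such that

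$$\theta(w)\ge\theta_0\qquad\text{for all }w,\text{ if }n\notin W. \tag{17}$$

Step 2. Let $v:=(w,s)$ with a new real component $s$. Put $\Xi:=(1+|Y|^2)^2+s(z)^4$ and

$$P:=s(z)^2(MH-1)+\Lambda\big[(s(Az)-s(z))^2+(s(Bz)-s(z))^2\big]+\Lambda\,\Xi^N.$$

Here $M\ge5/\theta_0$ is an integer. The integer $N$ is so large that $s^2H$ has degree at most $p:=4N$ in $(Y,s)$, and

$$s^2\big(|\nabla_YH|^2+|\nabla_Y^2H|\big)\le C\,\Xi^{N-1}.$$

For every integer $\Lambda\ge1$ the functional $I^n$ is a continuous coercive polynomial on $L^p$.

Consider a direction $(\omega,\sigma)$ and put $Z:=(\omega(z),\omega(Az),\omega(Bz))$. The second derivative of $\Xi^N$ in this direction is at least $4\,\Xi^{N-1}|Z|^2$. By Young's inequality, that of $s^2(MH-1)$ is at least

$$(2MH-3)\sigma^2-C\,\Xi^{N-1}|Z|^2.$$

Write $\sigma=\bar\sigma+\sigma'$, where $\bar\sigma:=\int\sigma$. Since $\sigma^2\ge\bar\sigma^2/2-\sigma'^2$,

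$$\int H\sigma^2\ge\int\min(H,1)\,\sigma^2\ge\tfrac12\theta(w)\bar\sigma^2-\|\sigma'\|_2^2.$$

The shears are words in $A$ and $B$. So (8) with exponent $2$, applied to pairs of coordinates, gives

$$\|\sigma'\|_2^2\le C\big(\|\sigma\circ A-\sigma\|_2^2+\|\sigma\circ B-\sigma\|_2^2\big).$$

Consequently, for a large $\Lambda$ independent of $n$, the second variation of $I^n$ at $(w,s)$ is at least

$$(M\theta(w)-3)\,\bar\sigma^2+2\|\sigma'\|_2^2+2\|\omega\|_2^2. \tag{18}$$

It follows that $I^n+2(\int s)^2$ is convex for every $n$. Since $\int s$ is weakly continuous, $I^n$ is weakly lower semicontinuous. If $n\notin W$, then (17) and (18) give (i) for $I^n$, and integration in $z_6$ gives it for $\tilde I^n$.

Step 3. Let $n\in W$. For constant $s\in[-1,1]$ we have

$$I^n(w^*,s)\le I^n(w^*,0)-s^2+Cs^4,$$

with $C$ independent of $n$. Fix $s_0\in(0,1]$ with $Cs_0^2\le1/2$. At both points $(w^*,\pm s_0)$ the functional is smaller than at their midpoint $v:=(w^*,0)$, by at least $s_0^2/2$. The same gain is achieved for $\tilde I^n$ along the sequence $(w^*,s_0\rho_\nu(z_6))\rightharpoonup v$. Multiplying $P$ by an integer larger than $2/s_0^2$ gives (ii) and preserves (i). □

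Taking for $W$ the halting set, we obtain the following.

**Corollary 2.** *Consider integrands which are polynomials with rational coefficients in $\mathbf e(z)$, $v(z)$, $v(Az)$, $v(Bz)$. For suitable fixed $k$ and $p$, no algorithm decides whether the corresponding functional $I$ on $L^p(\mathbb T^5,\mathbb R^k)$ satisfies $sc^-I=I^{**}$. Nor does any algorithm decide whether the functional $\tilde I$ on $L^p(\mathbb T^6,\mathbb R^k)$, whose deviations are unifiable, is weakly lower semicontinuous.*

The complement of the halting set is not computably enumerable. Hence any sufficient condition for weak lower semicontinuity whose instances can be enumerated by an algorithm misses some of the uniformly convex functionals $\tilde I^n$.
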